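# Limits of approximation for the capacitated max k-cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the ratio $1-1/k$ can be improved for the weighted capacitated max $k$-cut problem on $n$ vertices. Suppose that the capacities are equal and that $k$ and $n/k$ both tend to infinity, however slowly. We show that, for any fixed $\epsilon>0$, no polynomial-time algorithm attains $1-(1-\epsilon)/k$ unless FPT = W[1]. In contrast, for every fixed capacity $c$ and $n=kc$, a randomized algorithm attains $1-3/(4k)$ once $k$ is large. Under explicit conditions on the subset sizes, the lower bound extends to unequal capacities, with $1/k$ replaced by the loss of a random partition. When $k$ is a fixed power of the common capacity $n/k$, it is NP-hard to attain $1-1/k+n^{\eta}(1/n+1/k^2)$ for any $\eta>0$. For $k\ge\sqrt n$, the last term is tight up to a factor $O(n^\eta)$.

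## 1 Introduction

An instance of the capacitated max $k$-cut problem consists of a graph on $n$ vertices with non-negative edge weights, and $k$ capacities. A solution divides the vertices into $k$ subsets, none larger than its capacity. Its value is the weight of the edges between different subsets. We say that an algorithm with approximation ratio $\rho$ has *loss* $1-\rho$.

Gaur, Krishnamurti and Kohli [8] describe a local-search procedure that has loss at most $1/k$ whenever it stops. With unequal capacities it need not stop: on $K_5$ with capacities 4 and 1, it accepts every exchange. (The paper was followed by an erratum [9].) This leaves two questions. Can the loss $1/k$ be reduced when the capacities are equal? Can any efficient algorithm attain it when they are not?

Our benchmark is a random partition whose subset sizes are as even as the capacities allow. Let $L$ be the probability that it leaves a given edge uncut. We treat $k$ as part of the input, and prove the following.

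1. Suppose that $k\le n/2$, that no subset of the benchmark holds more than a small fraction of the vertices, and that subsets of bounded size hold a vanishing share of its uncut pairs. Then loss $(1-\epsilon)L$ is unattainable in polynomial time unless FPT = W[1] (Theorem 2). So the guarantee of [8] is asymptotically optimal for equal capacities as small as $\log\log n$. For large $k$, it is NP-hard to attain even when the capacities differ by only a factor of two.

2. For equal capacities $c=n/k$, with $k$ a fixed power of $c$, it is NP-hard to improve on $1-1/k$ by $n^\eta(1/n+1/k^2)$ (Theorem 3).

3. If the capacities sum to $n$, $k\le n/2$, and subsets of some fixed size hold a constant share of the uncut pairs, then $L$ can be reduced by a constant factor (Theorem 6). For equal capacities the factor is $3/4+o(1)$, however large the fixed capacity (Theorem 5). The best possible loss therefore jumps between bounded and unbounded capacities.

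4. Spare capacity can destroy this improvement. With $n/2$ subsets of capacity 2, the problem is solved exactly by matching. If one capacity is raised to $n$, loss $(1-\epsilon)L$ becomes NP-hard (Theorem 4).

*Related problems.* Ageev and Sviridenko [1] obtain the ratio $1/2$ for arbitrary given sizes, and Andersson [2] obtains $1-1/k+\Omega(1/k^3)$ for equal sizes. Without capacities, Frieze and Jerrum [7] obtain $1-1/k+(2+o(1))\ln k/k^2$.

Kann et al. [11] show that, without capacities, a loss below $1/(34k)$ is NP-hard. Austrin et al. [3] raise this to about $1/(17k)$, and Ni [18] gives better bounds for $k\le20$. The ratio $1-1/k+O(\ln k/k^2)$ is the limit under the Unique Games Conjecture [13]. Guruswami and Sinop [10] derive the same limit from the 2-to-1 Conjecture, of which a proof has recently been announced [19]. We therefore do not claim the leading constant for fixed $k$ and equal capacities as new. All of these reductions use subsets of size polynomial in $n$. We know of no earlier tight bound for slowly growing capacities, or for the second-order term when $k$ is a power of $n$.

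Like Kann et al., we join many copies of a hard graph. We weight each copy, using the Motzkin–Straus inequality [17], so that a subset gains almost nothing from it without containing a large independent set. To reach small capacities we combine Lin's theorem on parameterized clique [15] with a translation-invariant graph, in the spirit of Codenotti et al. [4]. Unequal capacities are handled by the linear grouping of Fernandez de la Vega and Lueker [6]. The rounding in Theorem 5 adapts that of Kleinberg and Tardos [14].

*Applications.* The applications in [8] fall on both sides of the jump. Commercial breaks and product recommendations involve many subsets of four to six items. When these subsets are full, Theorems 5 and 6 improve on the random partition. Stowage in many large bays falls under Theorem 2. Our statements are asymptotic, and the lower bounds use unequal, polynomially bounded edge weights.

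## 2 A random-partition algorithm

Let $V$ be the set of vertices, and let $w(u,v)\ge0$ be the weight of the pair $u,v$, with $w(u,u)=0$. The capacities are positive integers $s_1,\dots,s_k$ with sum at least $n$. It is convenient to count every edge twice, which does not affect ratios. Let

$$w(S)=\sum_{u\in S}\sum_{v\in S}w(u,v),\qquad W=w(V).$$

A partition $V_1,\dots,V_k$ has *inside weight* $I=\sum_i w(V_i)$ and value $W-I$. Let OPT be the optimal value, and let $I^*=W-\mathrm{OPT}$.

Let $t_1,\dots,t_k$ be integers that minimize $\sum_i t_i^2$ subject to $0\le t_i\le s_i$ and $\sum_i t_i=n$. They are found by repeatedly adding a vertex to a smallest subset that is not full. Number the subsets so that $t_1\ge\dots\ge t_k$, and put

$$P=\sum_{i=1}^k t_i(t_i-1),\qquad L=\frac{P}{n(n-1)}.$$

We call $t_i$ the *size* of subset $i$. The *share* of a collection of subsets is its contribution to $P$, divided by $P$. Since $t(t-1)\ge2(t-1)$ for every integer $t$,

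$$k\le n/2\quad\text{implies}\quad P\ge n\ \text{ and }\ \sum_i t_i^2\le 2P. \tag{1}$$

The following algorithm is standard.

*Initialization.* Create $t_i$ empty seats in subset $i$, for each $i$.

*Iterative step.* Take an unseated vertex. Give it the seat that minimizes the expected inside weight when the remaining vertices are seated uniformly at random.

*Termination.* Stop when every vertex is seated.

**Theorem 1** *The algorithm runs in polynomial time and returns a solution of value at least $(1-L)W\ge(1-L)\mathrm{OPT}$.*

*Proof* A random seating puts two given vertices together with probability $L$. The conditional expectation of $I$ is computable from the numbers of empty seats, and no step increases it. □

For equal capacities, $t_i\le\lceil n/k\rceil$ and so $L\le1/k$. If in addition $n/k\to\infty$, then $L=(1-o(1))/k$.

## 3 Worst-case analysis

A *schedule* assigns to each large $n$ a number $k$ and capacities $s_1,\dots,s_k$, computable in time polynomial in $n$. Our main bound holds even for an algorithm designed for a single schedule. By FPT = W[1] we mean that some algorithm decides whether an $N$-vertex graph has a $c$-clique in time $f(c)N^{O(1)}$, for some function $f$.

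Write $\alpha$, $\omega$ and $\chi$ for the independence, clique and chromatic numbers. We use three published results about graphs $G$ on $N$ vertices.

- **(K)** For every $\epsilon>0$ there are constants $h,\Delta$ such that, for graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish $\chi(G)\le h$ from $\alpha(G)\le\epsilon N/h^2$. Khot [12] proves this for all large $h$, with the stronger bound $\alpha(G)\le Nh^{-(\log h)/25}$; see [16] for this formulation.
- **(Z)** For every $\eta>0$, it is NP-hard to distinguish $\chi(G)\le N^\eta$ from $\alpha(G)\le N^\eta$. This is the reduction of Feige and Kilian [5], derandomized by Zuckerman [20].
- **(L)** For every $\epsilon>0$, distinguishing $\omega(G)\ge c$ from $\omega(G)\le\epsilon c$ is W[1]-hard with parameter $c$ (Lin [15]).

Given an instance of a decision problem, an *$(h,M,a)$-gadget* is a graph $F$ on $hM$ vertices, together with an integer $a\le hM$, such that:

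- in the yes case, $F$ splits into $h$ independent sets of size $M$;
- in the no case, $\alpha(F)\le a$.

If $G$ is $h$-colorable, then $h$ disjoint copies of $G$ split into $h$ independent sets of size $N$: shift the colors cyclically from one copy to the next. Taking the copies multiplies $\alpha$ by $h$. Thus (K) gives gadgets with $a\le\epsilon M/h$ and maximum degree at most $\Delta$. The first lemma gives gadgets in which $M$ does not depend on the size of the graph.

**Lemma 1** *From an instance $(G,c)$ of (L), with $2\le c\le N$, one can construct a gadget with $M=c$ and $a=\lfloor\epsilon c\rfloor$ in polynomial time.*

*Proof* Choose a prime $p$ with $cN<p\le2cN$. Give the pairs $(i,u)$, where $1\le i\le c$ and $u\in V(G)$, distinct elements $e_{iu}\in\mathbb F_p$. Put $x_{iu}=(e_{iu},e_{iu}^2,e_{iu}^3)$. As $p>3$, Newton's identities show that a sum of two, or of three, of these vectors determines the multiset of its terms.

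Define a graph $K$ on $\{1,\dots,c\}\times\mathbb F_p^3$ as follows. For all $g\in\mathbb F_p^3$, all $i\ne j$, and all adjacent $u,v$ in $G$, join $(i,g+x_{iu})$ to $(j,g+x_{jv})$. We say that this edge gives its two ends the labels $u$ and $v$. The labels are well defined, because $x_{iu}-x_{jv}=x_{iu'}-x_{jv'}$ forces $u=u'$ and $v=v'$.

If $u_1,\dots,u_c$ is a clique of $G$, then the $p^3$ sets $\{(i,g+x_{iu_i}):1\le i\le c\}$ partition $K$ into cliques of size $c$.

Conversely, consider a triangle of $K$. Its vertices have distinct first coordinates $i,j,l$. Let its edges carry the labels $(u,v)$, $(v',y)$ and $(y',u')$. Adding the differences around the triangle gives

$$x_{iu}+x_{jv'}+x_{ly'}=x_{iu'}+x_{jv}+x_{ly},$$

so $u=u'$, $v=v'$ and $y=y'$. Each vertex of a clique of $K$ therefore receives a single label from the edges of that clique, and these labels are pairwise adjacent in $G$. Hence $\omega(K)\le\omega(G)$. Take $F$ to be the complement of $K$, with $h=p^3$. □

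From a gadget $F$ and an integer $b\ge1$ we form a *block* $B=F[b]$. Replace every vertex by $b$ copies. Give weight $a$ to each pair of copies of adjacent vertices, and weight zero to the other pairs. In the yes case, $B$ splits into $h$ sets of size $Mb$ and weight zero. If $F$ has maximum degree at most $\Delta$, then in either case

$$w(B)\le ab^2\Delta hM\le\Delta|B|^2. \tag{2}$$

A set $B$ has *defect* $d$ if $w(S)\ge|S|^2-d|S|$ for all $S\subseteq B$.

**Lemma 2** *(i) In the no case, $F[b]$ has defect $ab$.*

*(ii) Let $V$ consist of disjoint sets $B_j$ with defects $d_j$, and $\ell$ further vertices. Give weight 1 to every pair that does not lie within one $B_j$. Then every partition satisfies*

$$I\ge\sum_i|V_i|^2-\ell-\sum_j d_j|B_j|.$$

*Proof* (i) The Motzkin–Straus inequality [17] states that, for all $y\ge0$,

$$\sum_u y_u^2+2\sum_{uv\in E(F)}y_uy_v\ge\frac{(\sum_u y_u)^2}{\alpha(F)}.$$

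Let $y_u\le b$ be the number of copies of $u$ in $S$, and multiply by $a\ge\alpha(F)$. We obtain $w(S)\ge|S|^2-a\sum_u y_u^2\ge|S|^2-ab|S|$.

(ii) Treat each further vertex as a set $B_j$ with defect 1. Then

$$w(V_i)=|V_i|^2-\sum_j\bigl(|V_i\cap B_j|^2-w(V_i\cap B_j)\bigr)\ge|V_i|^2-\sum_j d_j|V_i\cap B_j|.$$

Summing over $i$ completes the proof. □

We can now prove the main result.

**Theorem 2** *For every $\epsilon>0$ there is $\lambda>0$ such that the following holds for every schedule with $k\le n/2$ and $t_1\le\lambda n$ for all large $n$.*

*(a) Suppose that, for every fixed $C$, the share of the subsets of size at most $C$ tends to zero. Then no polynomial-time algorithm has loss at most $(1-\epsilon)L$ for all large $n$, unless FPT = W[1].*

*(b) Suppose that, for some $\theta>0$, the share of the subsets of size at most $n^\theta$ tends to zero. Then no such algorithm exists unless P = NP.*

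*Proof* It suffices to exclude the loss $(1-23\epsilon)L$ for rational $\epsilon<1/23$. Take $h$ and $\Delta$ from (K), and put $\lambda=\epsilon^2/(4\Delta h)$.

We begin with (a). Let $(G,c)$ be an instance of (L). The question whether $\omega(G)\ge c$ is in NP, so (K) yields an $(h,M,a)$-gadget $F$ for it, with $a\le\epsilon M/h$. Lemma 1 yields an $(h',M',a')$-gadget $F'$ with $M'=c$ and $a'\le\epsilon M'$.

Choose the least $n$ such that both gadgets have at most $n^{1/6}$ vertices, the subsets of size below $c/\epsilon$ have share at most $\epsilon$, and $n$ exceeds a large constant depending on $\epsilon$ and the schedule. By hypothesis, $n\le\max\{N^{O(1)},f(c)\}$ for some function $f$.

*The instance.* Call subset $i$ *major* if

$$t_i\ge c/\epsilon\quad\text{and}\quad t_1+\dots+t_i\le(1-4\epsilon)n,$$

and *minor* otherwise. The subsets that fail the second condition are the smallest ones, and they have at most $4\epsilon n+t_1\le5\epsilon n$ seats. Each seat of subset $i$ contributes $t_i-1$ to $P$, so their share is at most $5\epsilon$. The minor subsets thus have share at most $6\epsilon$. They have $Z\ge4\epsilon n$ seats.

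Split the major subsets into two ranges. Those of size above $n^{1/3}$ use $F$, and the others use $F'$. We describe the first range. The second is treated in the same way, with primed parameters.

Going in order of decreasing size, collect the subsets of the range into groups of $h$; the last group may be smaller. Let $u_j$ be the largest size in group $j$. Create a block $B_j=F[b_j]$, where $b_j=\lceil u_j/M\rceil$. In both ranges $u_j\ge M/\epsilon$, so $Mb_j\le(1+\epsilon)u_j$. Every size in group $j$ is at least $u_{j+1}$. Hence, for $r=1,2$,

$$\sum_j h(Mb_j)^r\le(1+\epsilon)^r\Bigl(hu_1^r+\sum_{i\text{ in the range}}t_i^r\Bigr). \tag{3}$$

By (3) with $r=1$, the blocks of the two ranges together have at most

$$(1+\epsilon)\bigl(ht_1+n^{1/2}+(1-4\epsilon)n\bigr)\le(1+\epsilon)(1-2\epsilon)n\le n$$

vertices. Add further vertices to reach $n$, and give weight 1 to all pairs that do not lie within a block.

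Let $H$ be the total weight within blocks. Blocks of the first range have at most $2ht_1$ vertices, and those of the second have at most $2n^{1/2}$. By (2),

$$H\le2\Delta ht_1n+2n^{5/3}\le\epsilon^2n^2,\qquad\text{and so}\qquad W\le(1+\epsilon)n(n-1). \tag{4}$$

*The yes case.* Fill each major subset from a different one of the zero-weight sets into which its block splits. Seat the remaining $Z$ vertices at random in the minor subsets. Two of them are placed together with probability at most $6\epsilon P/(Z(Z-1))$. Their total weight is at most $Z(Z-1)+H$, and $Z(Z-1)\ge8\epsilon^2n^2\ge8H$. Therefore

$$I^*\le7\epsilon P. \tag{5}$$

*The no case.* By Lemma 2(i), block $B_j$ has a defect $d_j$ with $d_j|B_j|=(a/M)\,h(Mb_j)^2$. Apply (3) with $r=2$, together with (1). The sum of these terms over the first range is at most

$$\frac{2\epsilon}{h}\bigl(ht_1^2+2P\bigr)\le8\epsilon P.$$

Over the second range it is at most

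$$2\epsilon\bigl(h'n^{2/3}+2P\bigr)\le2\epsilon(n+2P)\le6\epsilon P.$$

Every feasible partition has $\sum_i|V_i|^2\ge\sum_i t_i^2=P+n$. Lemma 2(ii), with $\ell\le n$, now gives

$$I^*\ge(1-14\epsilon)P. \tag{6}$$

*The decision.* Run an algorithm with loss $(1-23\epsilon)L$. In the yes case, by (4) and (5), it returns a partition with

$$I\le I^*+(1-23\epsilon)LW\le7\epsilon P+(1-22\epsilon)P<(1-14\epsilon)P.$$

By (6), this cannot happen in the no case. We have solved (L) in time $f(c)^{O(1)}N^{O(1)}$, which proves (a).

For (b), we may take $\theta$ rational. Start from an instance of (K), and use only $F$ and a single range. Take $n$ polynomially large, with $n^\theta\ge M/\epsilon$. In the definition of a major subset, replace $t_i\ge c/\epsilon$ by $t_i>n^\theta$. The estimates (3)–(6) are unchanged, and the reduction takes polynomial time. □

The proof also covers randomized algorithms whose guarantee holds in expectation. Markov's inequality, applied to $I-I^*\ge0$, shows that one run detects the yes case with probability at least $\epsilon$. The complexity assumptions are then replaced by their randomized versions.

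**Corollary 1** *(i) Fix $\epsilon>0$ and a schedule of equal capacities with $k\to\infty$ and $n/k\to\infty$. No polynomial-time algorithm has ratio $1-(1-\epsilon)/k$ on this schedule, unless FPT = W[1].*

*(ii) Let $k$ be a sufficiently large even constant. Give half the subsets capacity $\lceil2n/(3k)\rceil$, and the others capacity $\lceil4n/(3k)\rceil$. No polynomial-time algorithm has ratio $1-1.1/k$, unless P = NP.*

*Proof* In (i), $L=(1-o(1))/k$ and Theorem 2(a) applies. In (ii), $L\to10/(9k)$ and Theorem 2(b) applies. □

For equal capacities of polynomial size, the same blocks also bound the second-order term.

**Theorem 3** *Fix rationals $\kappa,\eta>0$. Consider instances with $k=\lceil c^\kappa\rceil$ subsets of capacity $c$, and $n=kc$ vertices. Unless P = NP, no polynomial-time algorithm has ratio*

$$1-\frac1k+n^\eta\Bigl(\frac1n+\frac1{k^2}\Bigr)$$

*for all large $c$, even on instances in which all the weight can be cut. The same holds if the capacities are removed.*

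*Proof* Take a graph $G$ on $c$ vertices from (Z), with exponent $\eta/3$, and let $h=\lfloor c^{\eta/3}\rfloor$. Then $h$ disjoint copies of $G$ form an $(h,c,h^2)$-gadget $F$. Take $\lfloor k/h\rfloor$ blocks $F[1]$. Add $k\bmod h$ further blocks, each with $c$ vertices and weight zero; these have defect $c$. Give weight 1 to all pairs in different blocks.

Each block $F[1]$ has weight at most $h^3c^2$, so $W\le n^2(1+h^2/k)$. In the yes case there is a partition into $k$ subsets of size $c$ with $I=0$. In the no case, Lemma 2 shows that every partition into $k$ subsets, of any sizes, has

$$I\ge n^2/k-h^2n-hc^2.$$

It follows that, for large $c$,

$$\frac IW\ge\frac1k-\frac{h^2}n-\frac{h+h^2}{k^2}>\frac1k-n^\eta\Bigl(\frac1n+\frac1{k^2}\Bigr).$$

An algorithm with the stated ratio would distinguish the two cases. □

On these instances Theorem 1 gives the ratio $(n-c)/(n-1)\ge1-1/k+1/(2n)$. So the gain over $1-1/k$ in Theorem 3 is tight up to a factor $O(n^\eta)$ when $k\ge\sqrt n$. Without capacities it is tight in this sense for every $\kappa$, since the algorithm of [7] gains $\Omega(1/k^2)$.

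The next example shows that the random partition can be asymptotically optimal even when all its subsets have size 2.

**Theorem 4** *Let $n$ be even, let $k=n/2$, and let the capacities be $n,2,\dots,2$, so that $L=1/(n-1)$. For every $\epsilon>0$, no polynomial-time algorithm has loss at most $(1-\epsilon)L$ for all large $n$, unless P = NP.*

*Proof* Take $G$ from (K), with $\epsilon/2$ in place of $\epsilon$. By taking disjoint copies, we may assume that $g=N/h$ is a large even integer. In the yes case $\alpha(G)\ge g$. In the no case $\alpha(G)\le\epsilon g/2$.

Add $g-2$ *heavy* vertices, so that $n=N+g-2$. For $u\ne v$, let $w(u,v)$ be the number of heavy vertices among $u$ and $v$, plus 1 if $uv$ is an edge of $G$. Then $W\le2g(n-1)+\Delta N$.

In the yes case, let the large subset be an independent set of size $g$, and put each heavy vertex alone in a subset. On the other $N-g$ vertices, the complement of $G$ has a perfect matching by Dirac's theorem. Use its edges as the remaining subsets. This makes $1+(g-2)+(N-g)/2=k$ subsets, and $I=0$.

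In the no case, suppose that the large subset has $x$ vertices, of which $y$ are heavy. The other subsets have $x-2\ge0$ unused places, so at most $x-2$ of them are singletons. Thus at least $g-x-y$ heavy vertices outside the large subset have a companion. Within the large subset, the heavy vertices contribute $y(x-1)$, and there are at least $x-y-\alpha(G)$ edges of $G$. Adding these terms gives

$$I/2\ge g-\alpha(G)+y(x-3)\ge(1-\epsilon/2)g-2.$$

Hence $I/W\ge(1-\epsilon/2-o(1))L$, and an algorithm with loss $(1-\epsilon)L$ would distinguish the two cases. □

## 4 Subsets of bounded size

We now show that the growth condition in Theorem 2(a) is needed when there is no spare capacity. Throughout this section $\sum_i s_i=n$, so $t_i=s_i$.

Fix $c\ge2$. Both algorithms solve a linear program with variables $y_S\ge0$, indexed by sets of at most $c$ vertices:

$$\text{minimize }\sum_S y_Sw(S)\quad\text{subject to}\quad\sum_{S\ni u}y_S=1\ \text{ for all }u\in V. \tag{7}$$

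Let $z_{uv}=\sum_{S\ni u,v}y_S$. Suppose that the value of the program is at most $I^*$, and that a rounding puts each pair $u,v$ together with probability at most $z_{uv}+\mu L$. Then $\mathbb E[I]\le I^*+\mu LW$. As $\mathrm{OPT}\ge(1-L)W$, the expected loss is at most $\mu L/(1-L)$. It therefore suffices to bound the probability for one pair. We write $z=z_{uv}$. All error terms below are uniform over pairs.

**Theorem 5** *For every fixed $c\ge2$, there is a randomized polynomial-time algorithm for $k$ subsets of capacity $c$ and $n=kc$ vertices whose expected loss, as $k\to\infty$, is at most $(3/4+o(1))L$. In particular, its ratio is at least $1-3/(4k)$ for all large $k$.*

*Proof* Solve (7) over the sets of size exactly $c$. The optimal partition is feasible for this program, and $\sum_S y_S=k$. Draw $r=\lfloor k\ln2\rfloor$ sets $S_1,\dots,S_r$ independently, with probabilities $y_S/k$. Subset $j$ *claims* the vertices of $S_j$ that lie in no earlier draw. Then seat the $Z$ unclaimed vertices uniformly at random in the empty seats.

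We always have $Z\ge n-rc\ge0.3n$. So, whatever the draws, the final seating joins $u$ and $v$ with probability at most $(c-1)/(Z-1)=O(L)$. Also $\mathbb E[Z]=n(1-1/k)^r$, and changing one draw changes $Z$ by at most $c$. By the bounded-differences inequality, $Z=(1/2+o(1))n$ with probability $1-o(1)$. The exceptional event contributes $o(L)$.

The same subset claims $u$ and $v$ with probability at most $rz/k\le0.7z$. If $z\ge k^{-1/2}$, the total probability is at most $0.7z+O(L)\le z$. Assume therefore that $z<k^{-1/2}$.

Both vertices are unclaimed with probability $(1-(2-z)/k)^r=1/4+o(1)$. This case contributes at most $(1/2+o(1))L$.

Next consider the event that subset $j$ claims $u$, and $v$ is never claimed. With $x=j/k$, its probability is

$$\Bigl(1-\frac{2-z}k\Bigr)^{j-1}\,\frac{1-z}k\,\Bigl(1-\frac1k\Bigr)^{r-j}=\frac{e^{-x}+o(1)}{2k}.$$

Given this event and $S_j$, the earlier draws are independent, and each contains any given vertex with probability at most $1/(k-2)$. The expected number of empty seats in subset $j$ is thus at most $(c-1)(1-e^{-x}+o(1))$. Vertex $v$ takes each of them with probability $1/Z$. Summing over $j$, this case contributes at most

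$$\Bigl(\int_0^{\ln2}e^{-x}(1-e^{-x})\,dx+o(1)\Bigr)L=\Bigl(\frac18+o(1)\Bigr)L.$$

The same bound holds with $u$ and $v$ exchanged, so the total is at most $z+(3/4+o(1))L$. The last assertion follows because $kL\to1-1/c$. □

For unequal capacities we obtain a smaller constant gain.

**Theorem 6** *Fix $c\ge2$ and a rational $\beta\in(0,1]$. Suppose that $\sum_i s_i=n$, that $k\le n/2$, and that the subsets of size $c$ have share at least $\beta$. Then there is a randomized polynomial-time algorithm whose expected loss, as $n\to\infty$, is at most $(1-\beta^2/(16c)+o(1))L$.*

*Proof* Let $k_j$ be the number of subsets of size $j$. By hypothesis and (1),

$$(c-1)n\ge c(c-1)k_c\ge\beta P\ge\beta n. \tag{8}$$

Hence $L=\Theta(1/n)$ and $k_c\to\infty$.

Solve (7) over the non-empty sets of size at most $c$, adding the constraints $\sum_{|S|=j}y_S=k_j$ for $j<c$. The value is at most $I^*$. To see this, keep each subset of the optimal partition that has size below $c$, and cover each of the others uniformly by its $c$-element subsets. The total $Y=\sum_{|S|=c}y_S$ satisfies $k_c\le Y\le n/c$.

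Put $\gamma=\beta/(8c)$. Independently, each subset of size $j\le c$ *proposes* at most one set, choosing the $j$-element set $S$ with probability $\gamma y_S/k_j$. These probabilities sum to at most 1, because (8) gives $Y/k_c\le c/\beta$. A proposal that is disjoint from all other proposals is accepted and fills its subset. The remaining $Z$ vertices are seated at random in the unfilled subsets. Let $P'$ be the contribution of the unfilled subsets to $P$.

Each vertex lies in $\gamma$ proposals in expectation. By Hoeffding's inequality, $Z\ge(1-\gamma-o(1))n$ except with probability $o(L)$. Let $A$ be the event that neither $u$ nor $v$ lies in an accepted proposal. The probability that $u$ and $v$ end up together is at most

$$\gamma z+\frac{(1+o(1))\,\mathbb E[\mathbf 1_AP']}{(1-\gamma)^2n^2}+o(L). \tag{9}$$

Any given proposal is accepted with probability at least $1-c\gamma$. Both $u$ and $v$ lie in proposals with probability at most $\gamma z+\gamma^2$. Thus

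$$\Pr(A)\le1-2\gamma(1-c\gamma)+\gamma z+\gamma^2=(1-\gamma)^2+\gamma\beta/4+\gamma z.$$

In expectation, at least $\gamma(Y-2)$ proposals have size $c$ and avoid $u$ and $v$. Given such a proposal $S$, the other proposals all avoid $S\cup\{u,v\}$ with probability at least $1-(c+2)\gamma\ge3/4$. In that event $S$ is accepted and $A$ occurs. By (8),

$$\mathbb E[\mathbf 1_A(P-P')]\ge\tfrac34\gamma(k_c-2)c(c-1)\ge\bigl(\tfrac34-o(1)\bigr)\gamma\beta P.$$

Consequently,

$$\mathbb E[\mathbf 1_AP']\le\bigl((1-\gamma)^2-\gamma\beta/2+\gamma z+o(1)\bigr)P.$$

So (9) is at most $z+(1-\gamma\beta/2+o(1))L$, and $\gamma\beta/2=\beta^2/(16c)$. □

Theorem 6 and the randomized form of Theorem 2(a) combine into a classification.

**Corollary 2** *Assume that no randomized algorithm decides $c$-clique in time $f(c)N^{O(1)}$. Consider a schedule with $\sum_i s_i=n$, $k\le n/2$ and $\max_i s_i=o(n)$, in which the share of the subsets of each fixed size has a limit. A randomized polynomial-time algorithm with expected loss at most $(1-\epsilon)L$, for some $\epsilon>0$ and all large $n$, exists if and only if one of these limits is positive.*

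Three quantities are not determined here: the best constant in place of $3/4$ in Theorem 5, the second-order term for equal capacities when $k<\sqrt n$, and the best ratio when one subset holds a large fraction of the vertices.

## References

1. Ageev, A.A., Sviridenko, M.I.: An approximation algorithm for hypergraph max k-cut with given sizes of parts. In: Proceedings of ESA 2000, LNCS 1879, pp. 32–41 (2000)
2. Andersson, G.: An approximation algorithm for max p-section. In: Proceedings of STACS 1999, LNCS 1563, pp. 237–247 (1999)
3. Austrin, P., O'Donnell, R., Tan, L.-Y., Wright, J.: New NP-hardness results for 3-coloring and 2-to-1 label cover. ACM Trans. Comput. Theory **6**(1) (2014)
4. Codenotti, B., Gerace, I., Vigna, S.: Hardness results and spectral techniques for combinatorial problems on circulant graphs. Linear Algebra Appl. **285**, 123–142 (1998)
5. Feige, U., Kilian, J.: Zero knowledge and the chromatic number. J. Comput. Syst. Sci. **57**, 187–199 (1998)
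6. Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within 1+ε in linear time. Combinatorica **1**, 349–355 (1981)
7. Frieze, A., Jerrum, M.: Improved approximation algorithms for max k-cut and max bisection. Algorithmica **18**, 67–81 (1997)
8. Gaur, D.R., Krishnamurti, R., Kohli, R.: The capacitated max k-cut problem. Math. Program. **115**, 65–72 (2008)
9. Gaur, D.R., Krishnamurti, R., Kohli, R.: Erratum to: The capacitated max k-cut problem. Math. Program. **126**, 191 (2011)
10. Guruswami, V., Sinop, A.K.: Improved inapproximability results for maximum k-colorable subgraph. Theory Comput. **9**, 413–435 (2013)
11. Kann, V., Khanna, S., Lagergren, J., Panconesi, A.: On the hardness of approximating max k-cut and its dual. Chicago J. Theor. Comput. Sci., Article 2 (1997)
12. Khot, S.: Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. In: Proceedings of FOCS 2001, pp. 600–609 (2001)
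13. Khot, S., Kindler, G., Mossel, E., O'Donnell, R.: Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. **37**, 319–357 (2007)
14. Kleinberg, J., Tardos, É.: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM **49**, 616–639 (2002)
15. Lin, B.: Constant approximating k-clique is W[1]-hard. In: Proceedings of STOC 2021, pp. 1749–1756 (2021)
16. Mastrolilli, M., Svensson, O.: Hardness of approximating flow and job shop scheduling problems. J. ACM **58**(5), Article 20 (2011)
17. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Can. J. Math. **17**, 533–540 (1965)
18. Ni, Z.: Improved NP-hardness of approximation for Max-3-Cut and for Max-k-Cut with small k. arXiv:2611.01402 (2026)
19. OpenAI: Perfect completeness for 2-to-1 games. Preprint, github.com/openai/math (2026)
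20. Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. Theory Comput. **3**, 103–128 (2007)
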